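\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\Tr{T_{\textnormal{round}}}
\newcommand\Tb{T_{\textnormal{batch}}}
\newcommand\D{\mathcal{D}}
\newcommand\V{\mathcal{V}}
\newcommand\X{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Reg{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\x{\boldsymbol{x}}
\newcommand\y{\boldsymbol{y}}
\newcommand\z{\boldsymbol{z}}
\newcommand\uu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\w{\boldsymbol{w}}
\newcommand\ba{\boldsymbol{a}}
\newcommand\cc{\boldsymbol{c}}
\newcommand\dd{\boldsymbol{d}}
\newcommand\mA{\boldsymbol{A}}
\newcommand\bU{\boldsymbol{U}}
\newcommand\bZ{\boldsymbol{Z}}
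\newcommand\bS{\boldsymbol{S}}
\newcommand\bY{\boldsymbol{Y}}
\newcommand\vbar{\overline{\boldsymbol{v}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{The Price of Sparse Actions in Private Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection-free methods build their decisions from few extreme points of the domain. The private bandit algorithm of Ene, Nguyen and Vladu loses this property, because it adds a dense perturbation to every action. We determine how much of it can be restored. If each action must combine at most $s\le n/2$ extreme points of an $n$-dimensional domain, the optimal $\eps$-private regret on the worst domain is $T\min\{1,\sqrt{1/s+n/(s\log \eps T)}\}$, up to a factor $O(\sqrt{\log 3s})$. The lower bound holds on a matroid polytope. For centrally symmetric domains there is a threshold instead: within a logarithmic factor of $s=n/\log \eps T$, the regret falls from $\Theta(T)$ to the full-information rate $\Theta(T/\sqrt s)$. Finally, whatever the horizon, sublinear regret requires $e^{\Omega(n/s)}$ calls to the linear optimization oracle.
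\end{abstract}

\section{Introduction}

Many decision sets in online learning are convex hulls of simple objects, such as the bases of a matroid or the paths in a network. We call these extreme points \emph{atoms}. Projection-free methods access such a set through a linear optimization oracle, which returns one atom per call. Besides avoiding projections, they produce decisions that mix few atoms. Such decisions are cheap to store, and sometimes they are the only ones that can be deployed, as when traffic may be split over only a few routes.

With full information, sparsity is inexpensive. Replacing each action by an average of $s$ random atoms adds $O(T/\sqrt{s})$ to the regret over $T$ iterations, in any dimension. This is post-processing, so it also preserves differential privacy.

For bandit feedback, \citet{env} gave the first private projection-free algorithm, building on \citet{gk}. In dimension $n$ and for $T\ge n^2$, its regret is $\widetilde O(n^{1/2}T^{3/4}/\eps)$ under $(\eps,\delta)$-privacy. It computes a mixture of atoms by conditional gradient, and then adds a random vector from a small sphere, following \citet{fkm}. The resulting action is dense and may lie outside the domain. Their way of restoring feasibility needs a ball inside the domain, and the action remains dense.

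We ask whether this result can be improved so that the actions themselves are sparse. Call an algorithm \emph{$s$-sparse} if each of its actions is a convex combination of at most $s$ atoms. By Carath\'eodory's theorem, $s=n+1$ is no restriction on a feasible algorithm. The question is what happens below that value.

\medskip
{\bf Our Contributions.}
We answer this question up to a logarithmic factor, over all domains and over all centrally symmetric domains. Losses are convex and $L$-Lipschitz, and the domain has diameter $D$. Throughout,
\[
1\le s\le n/2,\qquad 0<\eps\le 1,\qquad 0\le\delta\le \frac{1}{100T},\qquad T\ge 2/\eps,\qquad \tau=\log(100\,\eps T)\,.
\]
The notation $O$, $\Omega$ hides only absolute constants, and $c>0$ is a small absolute constant.

\begin{thm}[General domains]\label{thm:general}
The following two statements hold.
\begin{itemize}[leftmargin=*,noitemsep,topsep=0pt]
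\item There is a matroid base polytope in $\R^n$ on which every $s$-sparse $(\eps,\delta)$-private algorithm has worst-case expected regret
\[
\Omega\bigg(LDT\,\min\bigg\{1,\sqrt{\frac1s+\frac{n}{s\tau}}\bigg\}\bigg)\,.
\]
\item On every compact convex domain in $\R^n$, \textsc{SparseBandit} (Algorithm~\ref{alg:main}) is $s$-sparse and $(\eps,0)$-private, and has expected regret
\[
O\bigg(LDT\,\sqrt{\frac1s+\frac{n\log (3s)}{s\tau}}\bigg)\,.
\]
\end{itemize}
\end{thm}

For example, take $T=n^3$ and constant $\eps$. The regret of \citet{env} is $\widetilde O(T^{11/12})$, and rounding their iterates to $n/2$ atoms changes the total loss by only $O(T^{5/6})$. Yet every algorithm with $s=n/2$ has regret $\Omega(T/\sqrt{\log T})$, and with $s=n/\log n$ the regret is linear. The hard polytope is also a submodular base polytope and a flow polytope, so the bound covers all three combinatorial examples that motivate their work.

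Symmetric domains are just as hard for small $s$, but the transition is abrupt.

\begin{thm}[Symmetric domains]\label{thm:sym}
Consider domains with $\D=-\D$.
\begin{itemize}[leftmargin=*,noitemsep,topsep=0pt]
\item If $s\le cn/\tau$, there is such a domain on which every $s$-sparse $(\eps,\delta)$-private algorithm has worst-case expected regret $\Omega(LDT)$. This holds even if actions may be arbitrary linear combinations of $s$ atoms, inside or outside the domain.
\item If $s\ge 24\,n\log(3s)/\tau$, then on every such domain \textsc{SparseBandit} is $s$-sparse and $(\eps,0)$-private, and has expected regret $O(LDT/\sqrt s)$. In the worst case this is optimal even with full information.
\end{itemize}
\end{thm}

With $\tau=\log(100T)$, both lower bounds also apply to non-private algorithms. They allow unlimited computation and full knowledge of the domain. If the domain is known only through its oracle, then even a very long horizon does not help.

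\begin{thm}[Oracle calls]\label{thm:oracle}
Suppose that an algorithm, private or not, accesses the domain only through at most $Q\ge1$ linear optimization calls, and that each action is a linear combination of at most $s$ oracle answers. If $s\le cn/\log (2Q)$, then for every $T$ its worst-case expected regret over symmetric polytopes is $\Omega(LDT)$.
\end{thm}

In contrast, with full information and $T\ge s^2$, one obtains $s$-sparse actions and regret $O(LDT/\sqrt s)$ from $O(s^2)$ calls. It suffices to run the algorithm of \citet{hk} on $s^2$ blocks of iterations and to sample $s$ atoms from each iterate.

The purpose of \textsc{SparseBandit} is to show that the regret lower bounds are nearly tight. Its running time is exponential in $n$.

\medskip
{\bf Our Techniques.}
For the lower bounds, we build random convex losses that agree with a fixed reference loss at any given sparse point, except with very small probability. A private algorithm must find about $1/\eps$ disagreements before it can react. We prove this by interpolating between the two losses.

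The upper bounds need a replacement for spherical smoothing that works for arbitrary atoms. At polynomial resolution, there are only $s^{O(n)}$ sums of $J\le s$ points of the domain. Hence, for some $j\le J$, sums of $j$ points outnumber sums of $j-1$ points by a factor of only $s^{O(n/J)}$. Every translate of the smaller set by one more point lies in the larger set. A single uniform sample from the larger set therefore estimates the effect of moving toward \emph{every} candidate point, with second moment $s^{O(n/J)}$.

On a general domain, each candidate must be a mixture of many atoms, and the sparsity is $J$ times that number. On a symmetric domain, we instead test moves \emph{away} from single atoms. The two sparsity costs then add, which produces the threshold.

\medskip
{\bf Other Related Work.}
Without a sparsity constraint, \citet{rh} prove the lower bound $\Omega(\min\{n^{1/2}T^{3/4},n^{4/3}T^{1/2}\})$ for noisy feedback and $T=\Omega(n^2)$, and \citet{bjlr} obtain regret $\widetilde O(n^{3/2}T^{1/2})$. For full information and linear optimization oracles, \citet{sinha}, \citet{wgkt} and \citet{aggarwal} prove regret lower bounds that decay polynomially in the number of calls. The classical lower bounds on sparsity concern approximation \citep{jaggi,mpvw,vijay}, and they account for the term $1/s$ in Theorem~\ref{thm:general}. Our other bounds hold against comparators that are themselves $s$-sparse.

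The closest lower bounds are for misspecified problems. For linear bandits, a uniform model error $\beta$ can be amplified to order $\beta\sqrt{n/\log T}$ \citep{dkwy,lsw}. We borrow from these works the idea of hiding the optimum among nearly orthogonal vectors. Related bounds are known for approximately convex functions \citep{sv} and for combinatorial bandits with nonlinear rewards \citep{hwc}. Our losses are exactly convex and our feedback is exact. Theorem~\ref{thm:general} has the form suggested by $\beta=1/\sqrt s$, while Theorem~\ref{thm:sym} shows that this analogy fails for symmetric domains.

Several other ingredients are known. Inequality~\eqref{eq:nsp} is the null space argument of \citet{crt}. Running exponential weights on the effect of a small step toward each candidate follows \citet{ble}. The choice of $j$ is the pigeonhole argument that produces F{\o}lner sets from slow growth. Privatizing a bandit algorithm by batching and randomizing its feedback follows \citet{art}.

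\section{Preliminaries}\label{sec:prelim}

{\bf Bandit Convex Optimization.}
The domain $\D\subseteq\R^n$ is compact and convex, with Euclidean diameter $D$. As in \citet{env}, a loss is \emph{admissible} if it is convex, $L$-Lipschitz, and zero somewhere in $\D$. In particular, it is bounded by $LD$ on $\D$. Admissible losses $f_1,\dots,f_T$ are fixed in advance. In iteration $t$ the algorithm plays $\x_t$ and sees only $f_t(\x_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\D}\sum_{t=1}^T f_t(\x)\,.
\]
For the analysis, a loss given only on $\D$ is extended to $\R^n$ by $\x\mapsto\min_{\y\in\D}f(\y)+L\|\x-\y\|$, which is convex and $L$-Lipschitz. A linear optimization call returns an atom minimizing a given linear function. All logarithms are natural.

\medskip
{\bf Differential Privacy.}
The protected output is the whole sequence of actions.

\begin{definition}
An algorithm $\mathcal A$ is $(\eps,\delta)$-private if $\Pr[\mathcal A(F)\in S]\le e^\eps\Pr[\mathcal A(F')\in S]+\delta$ for every measurable set $S$ of action sequences and all admissible sequences $F,F'$ that differ in one loss.
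\end{definition}

{\bf Sparse Approximation.}
A point is \emph{$m$-sparse} if it is a convex combination of at most $m$ atoms. Maurey's lemma follows by computing a variance.

\begin{lem}[\citealp{pisier}]\label{lem:maurey}
If $\w_1,\dots,\w_m\in\D$ are i.i.d.\ with mean $\x$, then $\E\|\frac1m\sum_i\w_i-\x\|\le D/\sqrt m$. Hence every point of $\D$ is within $D/\sqrt m$ of an $m$-sparse point.
\end{lem}

{\bf Exponential Weights.}
We use the standard bound for nonnegative losses.

\begin{lem}[see \citealp{bcb}, Section 3.1]\label{lem:hedge}
Let $\V$ be finite, let $\ell_1,\ell_2,\ldots:\V\to[0,\infty)$, and let $p_R(\vv)\propto\exp(-\eta\sum_{R'<R}\ell_{R'}(\vv))$. For every distribution $q$ on $\V$,
\[
\sum_R\langle p_R-q,\ell_R\rangle\le\frac{\log|\V|}{\eta}+\frac\eta2\sum_R\langle p_R,\ell_R^2\rangle\,.
\]
\end{lem}

{\bf Random Points.}
The symmetric lower bounds use two known results, in which $C_0,C_1\ge1$ are absolute constants.

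\begin{thm}[\citealp{fr}, Theorem 9.2]\label{thm:rip}
Let $\mA\in\R^{n\times N}$ have independent uniform $\pm1/\sqrt n$ entries. If $1\le r\le N$ and $n\ge C_0r\log(eN/r)$, then with probability at least $0.9$,
\begin{equation}\label{eq:rip}
\tfrac12\|\w\|\le\|\mA\w\|\le2\|\w\|\qquad\text{whenever }|\supp\w|\le r\,.
\end{equation}
\end{thm}

\begin{thm}[\citealp{hw,behw}]\label{thm:net}
Let $\gamma\in(0,1/2)$, and draw at least $C_1n/\gamma^2$ independent points from any distribution on $\R^n$. With probability at least $0.9$, every open halfspace containing none of them has probability at most $\gamma$.
\end{thm}

\section{Lower Bounds}\label{sec:lower}

We first show that a loss which is rarely distinguishable from a reference loss forces large regret. We then construct such losses on the two kinds of domain.

\subsection{Hidden Loss Framework}

\begin{lem}\label{lem:hide}
Let $\X\subseteq\R^n$ be a set of allowed actions, and let $g_0$ be an admissible loss that is nonnegative on $\X$. Let $\Delta>0$, and let $g$ be a random admissible loss from a finite family, such that always $\min_\D g\le-\Delta$ and $g\ge\min_\D g$ on $\X$. Suppose that
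\[
\Pr[g(\x)\ne g_0(\x)]\le e^{-\tau}\qquad\text{for every }\x\in\X\,.
\]
Then every $(\eps,\delta)$-private algorithm playing in $\X$ has expected regret at least $\Delta T/4$ on the sequence $(g,\dots,g)$. If $\eps=1$, this holds without the privacy assumption.
\end{lem}

\begin{proof}
Fix $g$, and call iteration $t$ a \emph{hit} if $g(\x_t)\neq g_0(\x_t)$. Let $M=\lceil1/\eps\rceil$. Let $E$ be the event that there are at least $M$ hits, and $E_t$ the event that iteration $t$ is one of the first $M-1$ hits. Both events are determined by the actions.

For $\theta\in[0,1]$, let each $f_t$ independently equal $g$ with probability $\theta$ and $g_0$ otherwise. Then $\pi(\theta)=\Pr[E]$ is a polynomial, and for $0<\theta<1$,
\[
\pi'(\theta)=\sum_{t=1}^T\big(\Pr[E\mid f_t=g]-\Pr[E\mid f_t=g_0]\big)\,.
\]
Couple the two runs in the $t$-th term by giving them the same coins and the same other losses. They agree up to and including $\x_t$, so $E_t$ holds in both or in neither. Suppose it holds in neither. If $t$ is not a hit, the runs receive the same feedback and coincide. If $t$ is a hit, then $E$ holds in both runs. Hence the $t$-th term equals $a_t-a_t^0$, where
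\[
a_t=\Pr[E\cap E_t\mid f_t=g]\,,\qquad a_t^0=\Pr[E\cap E_t\mid f_t=g_0]\,.
\]
Privacy, averaged over the other losses, gives $a_t\le e^\eps a_t^0+\delta$. Since $e^\eps\le1+2\eps$,
\[
a_t-a_t^0\le2\eps\min\{a_t,a_t^0\}+\delta\le2\eps\Pr[E\cap E_t]+\delta\,.
\]
At most $M-1<1/\eps$ of the events $E_t$ occur. Thus $\pi'\le2\pi+T\delta$, and so $\pi(1)\le e^2(\pi(0)+T\delta)$. If $\eps=1$, every $E_t$ is empty, so $\pi'=0$ without using privacy.

Now average over $g$. At $\theta=0$ the actions are independent of $g$, so the expected number of hits is at most $Te^{-\tau}=1/(100\eps)$. Markov's inequality gives $\E\pi(0)\le1/100$, and therefore $\E\pi(1)\le e^2/50<1/2$.

On the sequence $(g,\dots,g)$, no iteration has negative regret, and every iteration that is not a hit has regret at least $\Delta$. Outside $E$ there are fewer than $1/\eps\le T/2$ hits. The claim follows.
\end{proof}

\subsection{Matroid Polytopes}

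Let $k=\lfloor n/(2s)\rfloor\ge n/(4s)$. Form $k$ disjoint blocks of $2s$ coordinates, and let $\D$ be the product of the $k$ probability simplices on these blocks. Any remaining coordinates are zero. This is the base polytope of a partition matroid, and the unit flow polytope of a path with parallel edges. Its diameter is $D=\sqrt{2k}$. An $s$-sparse point has at least $s$ zero coordinates in every block.

\begin{lem}\label{lem:matroid}
The lower bound in Theorem~\ref{thm:general} holds on $\D$.
\end{lem}

\begin{proof}
We take $L=1$. First suppose $\tau>n/64$, so that the claimed bound is $\Omega(DT/\sqrt s)$. Let every loss be the distance to the center of $\D$. At an $s$-sparse point, this distance is at least $\sqrt{ks}/(2s)=D/\sqrt{8s}$, as required.

Now suppose $\tau\le n/64$, and let $m=\lceil16\tau/k\rceil\le\lceil64s\tau/n\rceil\le s$. Choose a uniformly random set of $m$ coordinates in each block, independently, and let $H$ be their union. With $r=\lceil km/4\rceil$, define
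\[
g_0=0\,,\qquad g(\x)=-\frac1{\sqrt r}\,\min_{I\subseteq H,\ |I|=r}\ \sum_{i\in I}x_i\,.
\]
The loss $g$ is a maximum of linear functions with unit gradients, and it vanishes at any vertex that avoids $H$. Hence it is admissible. The point with value $1/m$ on $H$ and zero elsewhere is $m$-sparse, and its loss is $-\sqrt r/m\le-D/\sqrt{8m}$.

Fix an $s$-sparse $\x$. The number of its zero coordinates in $H$ is a sum of independent hypergeometric variables, with mean $\mu\ge km/2$. The Chernoff bound remains valid for sampling without replacement \citep{hoeffding}. So this number is below $km/4$ with probability at most $e^{-\mu/8}\le e^{-km/16}\le e^{-\tau}$. Otherwise it is at least $r$, and $g(\x)=0$.

Lemma~\ref{lem:hide} gives regret at least $DT/(4\sqrt{8m})$. This proves the claim, since $m\le65\max\{1,s\tau/n\}$ and $1/s\le n/(s\tau)$.
\end{proof}

\subsection{Symmetric Polytopes}

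The previous construction relies on coordinates being nonnegative. When negative coefficients are allowed, an algorithm can test a direction from both sides. We mask such tests with a reference loss that grows in the direction of every atom.

\begin{lem}\label{lem:mask}
Suppose that $\mA$, with columns $\ba_1,\dots,\ba_N$, satisfies~\eqref{eq:rip} with $r=34s$. Then there are convex $3$-Lipschitz functions $g_0,g_1,\dots,g_N:\R^n\to[-1,\infty)$ such that $g_i(\ba_i)=-1$ for $i\ge1$, and for all $i\ge0$,
\begin{equation}\label{eq:mask}
g_i(\mA\w)=\|\w\|_1/\sqrt s\qquad\text{whenever }|\supp\w|\le s\text{ and }i\notin\supp\w\,.
\end{equation}
\end{lem}

\begin{proof}
Let $\dd\in\R^N$ and $S\subseteq\{1,\dots,N\}$ with $|S|\le s+1$. Sort the coordinates of $\dd$ outside $S$ by decreasing magnitude, and cut them into blocks $S_1,S_2,\dots$ of size $32s$, the last one possibly smaller. Then $\|\dd_{S_{l+1}}\|\le\|\dd_{S_l}\|_1/\sqrt{32s}$. By~\eqref{eq:rip},
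\begin{equation}\label{eq:nsp}
\|\dd_S\|\le2\|\mA\dd_{S\cup S_1}\|\le2\|\mA\dd\|+4\sum_{l\ge2}\|\dd_{S_l}\|\le2\|\mA\dd\|+\frac{\|\dd_{S^c}\|_1}{\sqrt{2s}}\,.
\end{equation}
With the convention that coordinate $0$ of any vector is zero, define
\[
\widehat g_i(\x)=\inf_{\uu\in\R^N}\bigg\{3\|\x-\mA\uu\|+\frac1{\sqrt s}\sum_{l\ne i}|u_l|-u_i\bigg\}\,.
\]
Let $\x=\mA\w$ with $\w$ as in~\eqref{eq:mask}. The choice $\uu=\w$ has value $\|\w\|_1/\sqrt s$. Let $S$ consist of $\supp\w$, together with $i$ if $i\ge1$. Replacing $\w$ by $\w+\dd$ increases the value by at least
\[
3\|\mA\dd\|+\frac{\|\dd_{S^c}\|_1}{\sqrt s}-\frac{\|\dd_{\supp\w}\|_1}{\sqrt s}-|d_i|
\ \ge\ 3\|\mA\dd\|+\frac{\|\dd_{S^c}\|_1}{\sqrt s}-\sqrt2\,\|\dd_S\|\ \ge\ 0\,,
\]
by Cauchy--Schwarz and~\eqref{eq:nsp}. So $\widehat g_i$ satisfies~\eqref{eq:mask}, and in particular $\widehat g_i(0)=0$.

As an infimum of $3$-Lipschitz functions, $\widehat g_i$ is therefore finite and $3$-Lipschitz. It is convex because the objective is jointly convex in $(\x,\uu)$. For $i\ge1$, taking $\uu$ to be the $i$-th basis vector gives $\widehat g_i(\ba_i)\le-1$. The functions $g_i=\max\{\widehat g_i,-1\}$ have all the stated properties.
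\end{proof}

We apply this to $\D=\conv\{\pm\ba_1,\dots,\pm\ba_N\}$, with $\mA$ as in Theorem~\ref{thm:rip}. Here $D=2$ and $L=3$, and every $g_i$ is admissible because $g_i(0)=0$.

\begin{lem}\label{lem:symlower}
The lower bounds in Theorem~\ref{thm:sym} hold.
\end{lem}

\begin{proof}
Let $N=\lceil se^\tau\rceil$ and $r=34s\le N$. Then $\log(eN/r)\le\tau$, so a matrix satisfying~\eqref{eq:rip} exists when $s\le n/(34C_0\tau)$. The set $\X=\{\mA\w:|\supp\w|\le s\}$ contains every linear combination of $s$ atoms. Let $g=g_i$ for a uniform $i\in\{1,\dots,N\}$. By~\eqref{eq:mask}, for each $\x\in\X$ we have $\Pr[g(\x)\ne g_0(\x)]\le s/N\le e^{-\tau}$. Lemma~\ref{lem:hide} with $\Delta=1$ gives regret at least $T/4=LDT/24$.

For the optimality of $LDT/\sqrt s$, take the unit $\ell_1$ ball in $\R^{2s}$ and the distance to $(\frac1{2s},\dots,\frac1{2s})$. This loss is at least $1/(2\sqrt s)$ at every $s$-sparse point.
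\end{proof}

\subsection{Oracle Calls}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\gamma=1/(20Q)$ and $N=\lceil C_1n/\gamma^2\rceil+1$, and draw $\mA$ at random. With $r=34s$ we have $\log(eN/r)=O(\log(2Q)+\log(n/s))$. Since $n/s\ge\log(2Q)/c$, the hypothesis of Theorem~\ref{thm:rip} holds when $c$ is small. The oracle returns a minimizer among $\ba_1,-\ba_1,\dots,\ba_N,-\ba_N$, taking the first in this order. When~\eqref{eq:rip} holds, every loss is $g_N$.

Consider a reference run in which the oracle omits $\pm\ba_N$, and an action with coefficient vector $\w$ receives the feedback $\|\w\|_1/\sqrt s$. This run is independent of $\ba_N$. The true oracle answers one of its queries $\cc$ differently only if
\[
|\langle\cc,\ba_N\rangle|>\max_{i<N}|\langle\cc,\ba_i\rangle|\,.
\]
This places $\ba_N$ in one of two open halfspaces that contain none of $\ba_1,\dots,\ba_{N-1}$. If these $N-1$ points satisfy the conclusion of Theorem~\ref{thm:net}, the probability that it happens for some query is at most $2\gamma Q=0.1$.

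Thus, with probability at least $0.7$, condition~\eqref{eq:rip} holds and the two oracles agree on all queries of the reference run. By~\eqref{eq:mask} and induction, the true run then equals the reference run. All its losses are nonnegative, while $g_N(\ba_N)=-1$, so its regret is at least $T$.

By averaging, some fixed $\mA$ satisfying~\eqref{eq:rip} gives regret at least $T$ with probability at least $0.7$. The regret is never negative, because $g_N\ge-1$, so its expectation is at least $0.7\,T$.
\end{proof}

\section{Algorithm}\label{sec:alg}

From now on we rescale so that $L=D=1$, and translate so that $0\in\D$. Symmetric domains need no translation. The algorithm explores using the following lemma, which we prove in Section~\ref{sec:framework}.

\begin{lem}[Sumset exploration]\label{lem:sumset}
Let $\V$ be a finite nonempty subset of the unit ball of $\R^n$, let $J\ge1$ be an integer, and let $\alpha\in(0,1]$. There exist an integer $1\le j\le J$, a number $K\le(9J^2/\alpha)^{n/J}$, and
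\begin{itemize}[leftmargin=*,noitemsep,topsep=0pt]
\item a random vector $\bZ$ that is always a sum of $j-1$ elements of $\V$,
\item a random pair $(\bU,W)$, where $\bU$ is always a sum of $j$ elements of $\V$ and $W:\V\to\{0,K\}$,
\end{itemize}
such that for every $\vv\in\V$ and every $1$-Lipschitz $h:\R^n\to\R$,
\[
\E W(\vv)=1\qquad\text{and}\qquad\big|\E[W(\vv)h(\bU)]-\E h(\bZ+\vv)\big|\le\alpha\,.
\]
Elements may be repeated in these sums.
\end{lem}

Algorithm~\ref{alg:main} runs exponential weights over a finite set $\V$ of candidates. It has a \emph{general} mode for Theorem~\ref{thm:general} and a \emph{symmetric} mode for Theorem~\ref{thm:sym}. The iterations are grouped into $\Tr$ rounds of $\Tb$ iterations, and the last round is padded with zero losses. We write $F_R$ for the average loss in round $R$. It is convex, $1$-Lipschitz, and bounded by $1$ on $\D$. Each round repeats one action and keeps one randomized bit of feedback.

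\begin{algorithm}[h]
\caption{\textsc{SparseBandit}$(T,s,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $J=\lceil6n\log(3s)/\tau\rceil$, $\Tb=\lceil2/\eps\rceil$, $\Tr=\lceil T/\Tb\rceil$.
\STATE If $s<2J$, play one fixed atom in all iterations and stop.
\STATE $m=\lfloor s/(J+1)\rfloor$ (general) or $m=\lceil s/4\rceil$ (symmetric), and $\alpha=1/\sqrt m$.
\STATE Let $\V$ be a maximal $\alpha$-separated set of $m$-sparse points (general) or of atoms (symmetric).
\STATE Obtain $j$, $K$ and the law of $(\bU,W)$ from Lemma~\ref{lem:sumset}.
\STATE $\lambda=\alpha/j$ (general) or $\lambda=\alpha/(j+m-1)$ (symmetric), and $\eta=\lambda n/\sqrt{8K\Tr}$.
\FOR{$R=1$ {\bfseries to} $\Tr$}
\STATE Let $p_R(\vv)\propto\exp(-\eta\sum_{R'<R}\ell_{R'}(\vv))$ on $\V$, and let $\vbar_R$ be its mean.
\STATE Let $\y_R$ be an $m$-sparse point within $\alpha$ of $\vbar_R$. Draw a fresh pair $(\bU,W)$.
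\STATE General: $\x_R=(1-\alpha)\y_R+\lambda\bU$.
\STATE Symmetric: draw $\w_1,\dots,\w_{m-1}\sim p_R$ independently; $\x_R=(1-\alpha)\y_R-\lambda(\bU+\sum_{i<m}\w_i)$.
\STATE Play $\x_R$ throughout the round. Draw $b_R\in\{0,1\}$ with mean $\frac12+\frac14F_R(\x_R)$.
\STATE $\ell_R=\frac4\lambda\,b_RW$ (general) or $\ell_R=\frac4\lambda\,(1-b_R)W$ (symmetric).
\ENDFOR
\end{algorithmic}
\end{algorithm}

The point $\y_R$ exists by Lemma~\ref{lem:maurey}. In both modes $\x_R=(1-\alpha)\y_R+\alpha\z$ for some $\z\in\D$, so $\x_R\in\D$ and $\|\x_R-\y_R\|\le\alpha$. In the general mode, $\x_R$ combines at most $m(J+1)\le s$ atoms. In the symmetric mode, negatives of atoms are atoms, and the count is at most $2m+J-1\le s+\frac12$, hence at most $s$. So the algorithm is $s$-sparse.

The algorithm is stated for a known domain. Given only the oracle, one can first query an $\alpha$-net of unit directions and work with the hull of the answers, including their negatives in the symmetric mode. This takes $(3/\alpha)^n$ calls and adds at most $\alpha T$ to the regret, since the two support functions differ by at most $\alpha$.

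The next section proves the following bound.

\begin{lem}\label{lem:regret}
If $s\ge2J$, then in either mode \textsc{SparseBandit} has expected regret $O(T/\sqrt m)$.
\end{lem}

\section{Sumset Exploration Framework and Regret Analysis}

\subsection{Sumset Exploration Framework}\label{sec:framework}

\begin{proof}[Proof of Lemma~\ref{lem:sumset}]
Round each $\vv\in\V$ to a nearest point $[\vv]$ of the lattice $\frac{\alpha}{J\sqrt n}\mathbb Z^n$, so that $\|\vv-[\vv]\|\le\alpha/(2J)$. Let $A_i$ be the set of sums of $i$ rounded points, with $A_0=\{0\}$.

The lattice cubes centered at the points of $A_J$ have disjoint interiors and lie in the ball of radius $J+\alpha\le2J$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so $|A_J|\le(9J^2/\alpha)^n$. The ratios $|A_i|/|A_{i-1}|$ for $i=1,\dots,J$ have product $|A_J|$. Hence for some $j$,
\[
K:=|A_j|/|A_{j-1}|\le(9J^2/\alpha)^{n/J}\,.
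\]
For each $i\le J$ and $\uu\in A_i$, fix $i$ elements of $\V$ whose roundings add up to $\uu$, and let $\sigma_i(\uu)$ be their exact sum. Draw $\uu$ uniformly from $A_j$ and $\z$ uniformly from $A_{j-1}$, and set
\[
\bU=\sigma_j(\uu)\,,\qquad \bZ=\sigma_{j-1}(\z)\,,\qquad W(\vv)=K\cdot\mathbf 1\{\uu\in A_{j-1}+[\vv]\}\,.
\]
For every $\vv$, the translate $A_{j-1}+[\vv]$ is a subset of $A_j$ of density exactly $1/K$. Therefore $\E W(\vv)=1$ and
\[
\E[W(\vv)h(\bU)]=\E\,h\big(\sigma_j(\z+[\vv])\big)\,.
\]
Both $\sigma_j(\z+[\vv])$ and $\bZ+\vv$ are sums of $j$ elements whose roundings add up to $\z+[\vv]$. Each is within $\alpha/2$ of that point, so their values under $h$ differ by at most $\alpha$.
\end{proof}

\subsection{Regret Analysis}

We first compare the true regret in one round with the regret on the estimated losses. In the next two lemmas, expectations are conditional on the earlier rounds, and we drop the index $R$.

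\begin{lem}[General mode]\label{lem:stepgen}
For every $\x^*\in\D$ there is a distribution $q$ on $\V$, the same in all rounds, such that $\E F(\x)-F(\x^*)\le\E\langle p-q,\ell\rangle+8\alpha$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:maurey} and the maximality of $\V$, some $\vv^*\in\V$ is within $2\alpha$ of $\x^*$. Let $q$ be the point mass at $\vv^*$. Define the convex $1$-Lipschitz functions
\[
h(\uu)=\tfrac1\lambda F\big((1-\alpha)\y+\lambda\uu\big)\,,\qquad\phi(\vv)=\E h(\bZ+\vv)\,.
\]
Given $(\bU,W)$, the mean of $4b$ is $2+F(\x)$. By Lemma~\ref{lem:sumset}, $\E\ell(\vv)$ is within $\alpha$ of $2/\lambda+\phi(\vv)$. Jensen's inequality gives $\langle p,\phi\rangle\ge\phi(\vbar)\ge\phi(\y)-\alpha$. Hence
\begin{equation}\label{eq:gen}
\phi(\y)-\phi(\vv^*)\le\E\langle p-q,\ell\rangle+3\alpha\,.
\end{equation}
Let $\cc=(1-\alpha)\y+\lambda(\bZ+\y)$. Since $(\bZ+\y)/j\in\D$, we have $\|\cc-\y\|\le\alpha$. So $\cc+\lambda(\vv^*-\y)$ is within $\lambda\alpha$ of $(1-\lambda)\cc+\lambda\vv^*$, and convexity gives
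\[
h(\bZ+\vv^*)-h(\bZ+\y)=\frac{F(\cc+\lambda(\vv^*-\y))-F(\cc)}\lambda\le F(\vv^*)-F(\cc)+\alpha\le F(\x^*)-F(\y)+4\alpha\,.
\]
Take expectations, and combine with~\eqref{eq:gen} and $F(\x)\le F(\y)+\alpha$.
\end{proof}

In the symmetric mode the comparator is a mixture of candidates. Because the sign of the step is reversed, Jensen's inequality now applies to the comparator. For the algorithm's own distribution we need an approximate converse, which the extra samples $\w_i$ provide.

\begin{lem}[Symmetric mode]\label{lem:stepsym}
The conclusion of Lemma~\ref{lem:stepgen} also holds in the symmetric mode.
\end{lem}

\begin{proof}
Write $\x^*$ as a mixture of atoms, and replace each atom by a nearest element of $\V$. This gives a distribution $q$ whose mean $\vv^*$ is within $\alpha$ of $\x^*$. With $\bZ$ independent of the $\w_i$, define
\[
h(\uu)=\tfrac1\lambda F\big((1-\alpha)\y-\lambda\uu\big)\,,\qquad \bS=\bZ+\sum_{i<m}\w_i\,,\qquad\phi(\vv)=\E h(\bS+\vv)\,.
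\]
Again $h$ and $\phi$ are convex and $1$-Lipschitz. The conditional mean of $4(1-b)$ is $2-F(\x)$. Applying Lemma~\ref{lem:sumset} with the $\w_i$ fixed shows that $\E\ell(\vv)$ is within $\alpha$ of $2/\lambda-\phi(\vv)$.

Jensen's inequality gives $\langle q,\phi\rangle\ge\phi(\vv^*)$. To bound $\langle p,\phi\rangle$ from above, draw one more independent $\w_m\sim p$ and let $\bY=\sum_{i\le m}\w_i$. By exchangeability, $\E[\w_m\mid\bZ,\bY]=\bY/m$. Conditional Jensen and Lemma~\ref{lem:maurey} give
\[
\phi(\vbar)=\E h(\bZ+\bY-\w_m+\vbar)\ge\E h(\bZ+\bY-\bY/m+\vbar)\ge\E h(\bZ+\bY)-\alpha=\langle p,\phi\rangle-\alpha\,.
\]
Together these bounds give
\begin{equation}\label{eq:sym}
\phi(\vv^*)-\phi(\vbar)\le\E\langle p-q,\ell\rangle+3\alpha\,.
\end{equation}
Let $\cc=(1-\alpha)\y-\lambda(\bS+\vbar)$. Since $-(\bS+\vbar)/(j+m-1)\in\D$, we have $\|\cc-\y\|\le\alpha$ and $\|\cc-\vbar\|\le2\alpha$. Let $\cc'=\cc-\lambda(\vv^*-\cc)$. Then $\cc=(\cc'+\lambda\vv^*)/(1+\lambda)$, so convexity gives $F(\cc')-F(\cc)\ge\lambda(F(\cc)-F(\vv^*))$. The point $\cc-\lambda(\vv^*-\vbar)$ is within $2\lambda\alpha$ of $\cc'$. Hence
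\[
h(\bS+\vv^*)-h(\bS+\vbar)\ge F(\cc)-F(\vv^*)-2\alpha\ge F(\y)-F(\x^*)-4\alpha\,.
\]
Take expectations, and combine with~\eqref{eq:sym} and $F(\x)\le F(\y)+\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
The estimated losses are nonnegative, and $\E\ell_R(\vv)^2\le16\,\E W(\vv)^2/\lambda^2=16K/\lambda^2$. A volume bound gives $\log|\V|\le n\log(3/\alpha)\le n^2$. By Lemma~\ref{lem:hedge} and the choice of $\eta$,
\[
\E\sum_R\langle p_R-q,\ell_R\rangle\le\frac{n^2}\eta+\frac{8\eta K\Tr}{\lambda^2}\le\frac{6n}\lambda\sqrt{K\Tr}\,.
\]
Apply Lemma~\ref{lem:stepgen} or Lemma~\ref{lem:stepsym} with the best fixed action $\x^*$. Since $\Tb\Tr\le2T$,
\begin{equation}\label{eq:final}
\E\Reg_T\le2T\bigg(8\alpha+\frac{6n}\lambda\sqrt{\frac K{\Tr}}\bigg)\,.
\end{equation}
It remains to bound the second term. We have $1/\lambda\le s/\alpha=\alpha sm\le\alpha n^2$ and $\Tr\ge\eps T/3=e^\tau/300$. Since $J,m\le s$, the choice of $J$ gives
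\[
K\le(9s^{5/2})^{n/J}\le(3s)^{3n/J}\le e^{\tau/2}\,.
\]
Finally, $s\ge2J$ implies $\tau\ge12n\log(3s)/s\ge12\log n$, because $\log(3x)/x$ decreases for $x\ge1$. Thus $K/\Tr\le300\,n^{-6}$, and the second term in the parentheses of~\eqref{eq:final} is at most $6\sqrt{300}\,\alpha$. So $\E\Reg_T=O(\alpha T)$.
\end{proof}

\section{Privacy Analysis}

\begin{lem}\label{lem:privacy}
\textsc{SparseBandit} is $(\eps,0)$-private.
\end{lem}

\begin{proof}
A fixed action reveals nothing, so assume $s\ge2J$. Fix all coins except those used to draw the bits $b_R$. Each action is then a function of the earlier bits. The probability of a bit sequence is a product of one factor per round, and each factor lies in $[\frac14,\frac34]$.

Replacing one loss changes a single $F_R$, by at most $2/\Tb$ on $\D$. It therefore changes a single factor, by at most $1/(2\Tb)$. So the probability of any bit sequence grows by a factor of at most $1+2/\Tb\le e^\eps$. Summing over bit sequences and averaging over the coins proves the claim.
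\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:sym}]
The lower bounds are Lemmas~\ref{lem:matroid} and~\ref{lem:symlower}. Sparsity was checked in Section~\ref{sec:alg}, and privacy is Lemma~\ref{lem:privacy}.

In the general mode with $s\ge2J$, we have $m\ge s/(4J)$, so Lemma~\ref{lem:regret} gives regret $O(T\sqrt{J/s})$. If $s<2J$, the same bound follows from $\Reg_T\le T$. Substituting $J\le1+6n\log(3s)/\tau$ proves Theorem~\ref{thm:general}.

For the upper bound in Theorem~\ref{thm:sym}, the case $s=1$ is trivial. For $s\ge2$, the hypothesis gives $J\le\lceil s/4\rceil\le s/2$. Lemma~\ref{lem:regret} with $m\ge s/4$ then gives regret $O(T/\sqrt s)$.
\end{proof}

\section{Discussion and Open Problems}

At polynomial horizons, the guarantee of \citet{env} cannot be obtained with actions that use even $n/2$ atoms. For sparse algorithms, privacy affects the worst-case average regret only through the effective horizon $\eps T$, and pure and approximate privacy obey the same bounds. Our results do not limit algorithms that may play dense actions in some iterations.

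Two gaps remain. First, the sparsity that we show to be sufficient exceeds the sparsity that we show to be necessary by a factor $O(\log 3s)$. This factor comes from the lattice resolution in Lemma~\ref{lem:sumset}, and we do not know whether it is needed. Second, our algorithm uses up to $(3s)^{O(n)}$ oracle calls, while Theorem~\ref{thm:oracle} requires only $e^{\Omega(n/s)}$. We leave open whether the same regret can be reached with $e^{\widetilde O(n/s)}$ calls.

\end{document}
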